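# Minimax Rates for Private and Robust Offline Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax suboptimality gap of offline alignment under the Bradley–Terry model when labels are locally private and Huber-corrupted. The setting is that of Square$\chi$PO, with general function approximation and single-policy concentrability. The rate is sharp simultaneously in the sample size $n$, class size, confidence, concentrability $C$, reward range $R$, privacy level and corruption level, for both orders of privacy and corruption. The best previous bound multiplies the effective corruption level by at least $e^{2R}\sqrt C$. We show that the limiting error is the effective corruption level itself, up to a universal constant. We also show that the exponential dependence on $R$ can be traded for a rate of $n^{-1/3}$, and that the optimal rate contains a term coupling corruption, coverage and sample size. The upper bounds combine a reward estimator built from thresholded pairwise tests with a policy whose density ratio has a floor on its support. The same tools improve the known guarantee under central differential privacy.

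## 1 Introduction

Preference labels used to align language models may be randomized to protect annotators, and they may be tampered with. Zhou, Wu, Weng and Orabona (2025) treated both effects for general policy classes. Their algorithm Square$\chi$PO, a square-loss version of $\chi$PO (Huang et al., 2025a), has suboptimality gap of order

$$
e^{2R}\,\frac{V_{\max}}{R}\,\sqrt C\left(c(\epsilon)\sqrt{d/n}+\sqrt\gamma\right).
$$

Here $d$ is the log-size of the policy class, $V_{\max}\ge R$ bounds its implicit reward differences, and $c(\epsilon)=\frac{e^\epsilon+1}{e^\epsilon-1}$. For corruption probability $\alpha$, the *effective corruption level* is $\gamma=\alpha$ if corruption precedes privatization, and $\gamma=c(\epsilon)\alpha$ if it follows. Weng, He and Zhou (2026) sharpened the analysis to

$$
e^{2R}\,\frac{V_{\max}}{R}\,\sqrt C\left(c(\epsilon)\sqrt{d/n}+\gamma\right), \tag{1}
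$$

which is the best bound we know of. The expression in parentheses is optimal for the underlying regression problem. That leaves open how the alignment problem depends on $C$ and $R$, both of which can be large.

> **Q1.** Does poor coverage have to amplify corruption?

**Contribution 1.** It does not. We select a policy from the given class with gap $O(\Lambda\sqrt{Cd/n}+e^R\gamma)$, where $\Lambda\le c(\epsilon)e^R$ always and $\Lambda=e^{R/2}$ without privacy (Theorem 1). The method needs neither $\alpha$ nor the order of corruption and privacy.

> **Q2.** Is an exponential dependence on the reward range unavoidable offline?

**Contribution 2.** If the output may leave the class, a gap of $O\big(\gamma+R\,(c(\epsilon)^2C^2d/n)^{1/3}\big)$ is achievable (Theorem 2). The sample complexity is therefore polynomial in $R$, and the coefficient of $\gamma$ is a universal constant.

> **Q3.** What is the optimal rate?

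**Contribution 3.** Both bounds are relaxations of a single rate, given in (5). We attain that rate (Theorem 2) and prove a matching lower bound (Theorem 3), with no logarithmic slack. The upper bounds also extend to central privacy (Theorem 4).

Appendix A discusses further related work and the origins of our tools.

## 2 Preliminaries

We write $A\lesssim B$ if $A$ is at most a universal constant times $B$, and $A\asymp B$ if this holds in both directions. The prompt and response sets are finite, and their sizes play no role.

### 2.1 Offline Alignment

The triples $u_i=(x_i,a_i,a_i')$, $i\in[n]$, are i.i.d. from the law $\mu$ under which $x\sim\rho$ and $a,a'\sim\pi_{\rm ref}(\cdot|x)$ independently. The reference policy is known and has full support. For a reward $r$, put $\Delta_r(u)=r(x,a)-r(x,a')$.

The true reward $r^\star$ takes values in $[0,R]$ for a known $R\ge1$, and we write $\Delta^\star=\Delta_{r^\star}$. In the Bradley–Terry model the clean label has law $\mathrm{Ber}(\sigma(\Delta^\star(u_i)))$, where $\sigma(t)=1/(1+e^{-t})$.

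Let $J(\pi)=\mathbb E_{x\sim\rho,a\sim\pi}[r^\star(x,a)]$. The suboptimality gap and the single-policy concentrability coefficient are

$$
\mathsf{SG}(\hat\pi;\pi^\star)=J(\pi^\star)-J(\hat\pi),\qquad 
\mathcal C^{\pi}=\mathbb E_{x\sim\rho,a\sim\pi}\left[\frac{\pi(a|x)}{\pi_{\rm ref}(a|x)}\right].
$$

### 2.2 The $\chi$PO Parameterization

Fix $\beta>0$ and let $\phi(w)=w+\log w$. A policy with full support has *implicit reward* $r_\pi=\beta\phi(\pi/\pi_{\rm ref})$. Let $\pi^\star_\beta$ maximize

$$
J(\pi)-\beta\big[\tfrac12(\mathcal C^\pi-1)+D_{\rm KL}(\pi\|\pi_{\rm ref})\big].
$$

By first-order optimality, $\pi^\star_\beta$ has full support and its implicit reward differs from $r^\star$ by a function of $x$ alone (Huang et al., 2025a).

### 2.3 Robustness and Privacy in Preference Data

We use the models of Zhou et al. (2025).

**Corruption.** Under $\alpha$-Huber corruption, label $i$ is replaced with probability $\alpha$ by a draw from an arbitrary Bernoulli law $B_i$. This law may depend on the instance and on the prompts and responses. Labels remain independent given $u_1,\dots,u_n$.

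**Local privacy.** Randomized response flips each label with probability $1/(1+e^\epsilon)$, which ensures $\epsilon$-local differential privacy (LDP). We abbreviate $c=c(\epsilon)$, with $c=1$ when $\epsilon=\infty$.

**Their order.** In $\mathsf{CTL}$, corruption is followed by randomized response, and $\gamma:=\alpha$. In $\mathsf{LTC}$ the order is reversed, and $\gamma:=c\alpha$. Let $z_i\in\{0,1\}$ be the observed label. Without corruption, its mean under reward $r$ would be

$$
P_r(u)=\tfrac12+\tfrac1c\big(\sigma(\Delta_r(u))-\tfrac12\big).
$$

Corruption moves a mean by at most $\alpha$, and randomized response shrinks differences of means by the factor $1/c$. In both settings, therefore,

$$
\big|\mathbb E[z_i\mid u_1,\dots,u_n]-P_{r^\star}(u_i)\big|\le\gamma/c. \tag{2}
$$

**Central privacy.** In $\mathsf{cDP}$ the learner sees the corrupted labels without randomized response. It must be $\epsilon$-DP with respect to replacing one entire sample.

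## 3 Bradley–Terry Preference Model

Let $\Pi$ be a policy class with $|\Pi|\le N$. Let $\zeta\in(0,1)$ be the failure probability, and set $d=\log(2N/\zeta)$.

### 3.1 Local Model

---

**Algorithm 1: Test$\chi$PO for $\mathsf{CTL}$ and $\mathsf{LTC}$**

1. Form the candidate set $\mathcal R=\{r_\pi:\ \pi\in\Pi\text{ has full support and }\|\Delta_{r_\pi}\|_\infty\le R\}$.

2. For $r,r'\in\mathcal R$, write $D=P_{r'}-P_r$ and $\bar P=(P_r+P_{r'})/2$. For a threshold $\omega\ge0$, define
$$
T_\omega(r,r')=\sum_{i:\,|D(u_i)|>\omega}\frac{D(u_i)\,(z_i-\bar P(u_i))}{\bar P(u_i)(1-\bar P(u_i))},\qquad S_\omega(r)=\max_{r'\in\mathcal R}T_\omega(r,r').
$$

3. Choose $\hat r\in\mathcal R$ to minimize $\omega(r):=\min\{\omega\ge0:\ S_{\omega'}(r)\le32d\text{ for all }\omega'\ge\omega\}$.

4. **Option P (proper).** Output the policy $\hat\pi\in\Pi$ whose implicit reward is $\hat r$.

   **Option F (floored).** Given $K,\tau>0$, output the policy defined by
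$$
\frac{\hat\pi(a|x)}{\pi_{\rm ref}(a|x)}=
\begin{cases}
K\big(1+(\hat r(x,a)-\lambda_x)/\tau\big),&\hat r(x,a)>\lambda_x,\\
K\vartheta_x,&\hat r(x,a)=\lambda_x,\\
0,&\hat r(x,a)<\lambda_x,
\end{cases} \tag{3}
$$
   where $\lambda_x\in\mathbb R$ and $\vartheta_x\in[0,1]$ make the total mass one.

---

The minimum defining $\omega(r)$ exists because $S_\omega(r)$ is a right-continuous step function of $\omega$ that vanishes for $\omega\ge1$. The normalization in (3) also exists. As $\lambda_x$ increases, the mass on $\{\hat r>\lambda_x\}$ falls from $\infty$ to $0$. It is continuous except for jumps of size $K\pi_{\rm ref}(\hat r=\lambda_x\mid x)$, which $\vartheta_x$ fills.

#### 3.1.1 Intuition behind Test$\chi$PO

**1. Tests restricted to large disagreements.** By (2), the adversary has a small influence on every comparison. An average loss lets it trade many small biases for one large error on rare responses. The threshold prevents this, because two candidates are compared only where their disagreement exceeds the possible bias. This idea is due to Amortila, Cao and Krishnamurthy (2024). We add variance weights to obtain the right dependence on $R$ and $\epsilon$.

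**2. A floor on the density ratio.** Comparing an excellent response with a typical one says little, because the sigmoid saturates. This is the source of the factor $e^R$. Comparisons between two excellent responses are rarer, but they reveal the correct order whatever $R$ is.

The floor $K$ in (3) makes this ordinal information usable. Wherever the comparator's density ratio is below $K$, the output underweights a response only by discarding it. The resulting loss can then be charged to a wrongly ordered pair.

#### 3.1.2 Theoretical Guarantees

We keep the realizability assumption of Zhou et al. (2025). Step 1 makes their boundedness assumption, involving $V_{\max}$, unnecessary.

**Assumption 1 (Policy realizability).** $\pi_\beta^\star\in\Pi$.

Define

$$
\Lambda=\sqrt{e^R+(c^2-1)e^{2R}}\ \le\ c\,e^R .
$$

**Theorem 1 (Proper learning).** Suppose Assumption 1 holds. Under $\mathsf{CTL}$ or $\mathsf{LTC}$, with probability at least $1-\zeta$, Option P satisfies, for every comparator $\pi^\star$,

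$$
\mathsf{SG}(\hat\pi;\pi^\star)\lesssim\beta\,\mathcal C^{\pi^\star}+\frac{\Lambda^2d}{\beta n}+e^R\gamma .
$$

In particular, if $\beta=\Lambda\sqrt{d/(n\,\mathcal C^{\pi^\star})}$, the gap is $O\big(\Lambda\sqrt{\mathcal C^{\pi^\star}d/n}+e^R\gamma\big)$.

For a coverage level $C\ge1$, introduce three scales:

$$
s=\Lambda\sqrt{\frac{Cd}{n}},\qquad q=\min\left\{1,\Big(\frac{c^2C^2d}{n}\Big)^{1/3}\right\},\qquad b=e^R\gamma. \tag{4}
$$

The optimal rate turns out to be

$$
\mathsf M=
\begin{cases}
\gamma+s+\min\{b,\ q\,b^{1/3}\},& b+s/q\le1,\\[2pt]
\gamma+q\,\min\{R,\ \log(1+b+s/q)\},& b+s/q>1.
\end{cases} \tag{5}
$$

**Theorem 2 (Upper bound).** Suppose Assumption 1 holds for the value $\beta>0$ used in Step 1, which may be arbitrary. Let $\gamma\le1/20$ and $C\ge1$, and choose $K,\tau$ as in (11). Under $\mathsf{CTL}$ or $\mathsf{LTC}$, with probability at least $1-\zeta$, Option F satisfies, for every $\pi^\star$ with $\mathcal C^{\pi^\star}\le C$,

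$$
\mathsf{SG}(\hat\pi;\pi^\star)\ \lesssim\ \mathsf M\ \lesssim\ \min\left\{\Lambda\sqrt{\frac{Cd}{n}}+e^R\gamma,\ \ \gamma+R\Big(\frac{c^2C^2d}{n}\Big)^{1/3}\right\}.
$$

**Theorem 3 (Lower bound).** Fix either $\mathsf{CTL}$ or $\mathsf{LTC}$. Let $n\ge1$, $N\ge2$, $C\ge2$, $R\ge1$, $\beta>0$, $\epsilon\in(0,\infty]$, $\zeta\le1/8$ and $\gamma\le1/20$. There exist $\rho$, $\pi_{\rm ref}$ and a class $\Pi$ with $|\Pi|\le N$ that have the following property. For every algorithm, proper or not, there are a reward satisfying Assumption 1, an $\alpha$-Huber corruption, and a comparator with $\mathcal C^{\pi^\star}\le C$ such that

$$
\mathbb P\big[\mathsf{SG}(\hat\pi;\pi^\star)\ge \mathsf M/3072\big]>\zeta .
$$

**Remark.** Algorithm 1 post-processes the privatized labels, so it preserves $\epsilon$-LDP. The hard instances have $V_{\max}=R$, so the lower bound also holds under the full assumptions of the earlier papers. When $\gamma>1/20$, bound (1) is no better in order than the trivial bound $R$.

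**Interplay between local privacy and corruption.** As $n\to\infty$, $\mathsf M\to\gamma$. The limiting minimax gap is thus $\Theta(\alpha)$ under $\mathsf{CTL}$ and $\Theta(c\alpha)$ under $\mathsf{LTC}$, uniformly in $C$ and $R$. This establishes, for the alignment gap itself, the separation that Zhou et al. (2025) anticipated.

At finite $n$, the costs of sampling and of corruption are not additive. For example, take $c=1$, $\gamma=e^{-R}/20$, $C=e^{3R}$ and $n\asymp C^2d$. Then $\gamma+s\asymp e^{-R}$, whereas $\mathsf M\asymp1$.

**Comparison with prior private alignment.** In (1), privacy costs a factor $c$. For $\alpha=0$ and large $n$ we have $\mathsf M=s$, so the true ratio between the private and non-private rates is of order

$$
\Lambda e^{-R/2}=\sqrt{1+e^R/\sinh^2(\epsilon/2)} .
$$

In this regime, local privacy costs only a constant factor precisely when $\epsilon\ge R-O(1)$ and $\epsilon\gtrsim1$.

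**Comparison with prior robust alignment.** Theorem 1 improves both terms of (1) under fewer assumptions, and still outputs a member of $\Pi$. Removing $V_{\max}$ and replacing $e^{2R}$ by $e^R$ are simple consequences of Step 1. Removing $\sqrt C$ from the corruption term is what the thresholded tests achieve. Theorem 2 also removes $e^R$ from the limiting error. By contrast, (1) is vacuous at every sample size once $\gamma\gtrsim Re^{-2R}/\sqrt C$.

### 3.2 Central Model

For $\mathsf{cDP}$, set $c=1$ and $\gamma=\alpha$, and let $\epsilon$ denote the central privacy level. Given $\alpha$, replace Step 3 by the exponential mechanism, which draws $\hat r\in\mathcal R$ with probability proportional to $\exp(-\epsilon S_{4\alpha}(r)/8)$.

**Theorem 4.** This algorithm is $\epsilon$-DP. With probability at least $1-2\zeta$, Theorems 1 and 2 hold for it with $c=1$, $\gamma=\alpha$, and $n$ replaced by $n_\epsilon=n/(1+1/\epsilon)$. In particular, the two options achieve, respectively,

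$$
\mathsf{SG}\lesssim e^{R/2}\sqrt{Cd/n_\epsilon}+e^R\alpha
\qquad\text{and}\qquad
\mathsf{SG}\lesssim\alpha+R\,(C^2d/n_\epsilon)^{1/3}.
$$

**Comparison with prior alignment under central DP.** The corresponding bound of Zhou et al. (2025) is $e^{2R}\frac{V_{\max}}R\sqrt C\,(\sqrt{d/n_\epsilon}+\sqrt\alpha)$. We do not claim that Theorem 4 is optimal.

## 4 Key Techniques Highlight

All of our upper bounds use the data through a single inequality. Let $\psi_r=(P_{r^\star}-P_r)^2/(\bar P(1-\bar P))$, where $\bar P=(P_{r^\star}+P_r)/2$, and put

$$
\mathcal E(r)=\mathbb E_\mu\Big[\psi_r\,\mathbf 1\{|\sigma(\Delta_r)-\sigma(\Delta^\star)|>4\gamma\}\Big].
$$

Lemma B.1 shows that $\mathcal E(\hat r)\lesssim d/n$. Corruption appears only inside the indicator, so a later change of measure does not multiply it by $\sqrt C$.

This inequality controls two kinds of error (Lemma C.2). It controls large errors in reward differences, at a price exponential in $R$. It also controls wrongly ordered pairs, at a price independent of $R$. Theorem C.1 shows that the floored policy benefits from both at once. The lower bound has the same structure, with one constraint for each kind of comparison.

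## 5 Discussion

Our guarantees are statistical. Algorithm 1 compares all pairs of candidates, and we do not have an efficient implementation for large classes.

Option F generally leaves $\Pi$, and its tuning uses upper bounds on $\mathcal C^{\pi^\star}$ and $\gamma$. The choice of $\beta$ in the analysis of Square$\chi$PO depends on the same quantities. We leave open whether a proper or tuning-free method attains (5). We do not address general preference models or adversaries that adapt to the other realized labels.

## 6 Conclusion

Rate (5) is the minimax rate for locally private, Huber-robust offline alignment under the Bradley–Terry model. Coverage and reward range determine how much data is needed, but neither affects the order of the error that corruption leaves in the limit.

## Appendix A. Additional Related Work

**Robust estimation.** Amortila et al. (2024) showed that least squares amplifies uniform misspecification under covariate shift. They avoided this with a min–max objective filtered by disagreement, and also gave a version that adapts to an unknown misspecification level. Our estimator is a variance-weighted relative of theirs.

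Estimation through robust pairwise tests goes back to Le Cam and Birgé; see Baraud et al. (2017). Without its threshold, our statistic has the form $(p'-p)/(p'+p)$ studied by Suresh (2021). Step 3 is in the spirit of Lepski's method.

**From rewards to policies.** The proof of Theorem C.1(a) adapts the $\chi^2$ argument of Huang et al. (2025a). Policy (3) combines two known shapes. One is the linear ramp of $\chi^2$-regularization, used by Huang et al. (2025b), who also obtain cube-root regret for Best-of-$N$. The other is top-quantile selection, which Sriraman and Block (2026) analyze for win rate under pairwise ranking error. Both works take the reward model and its error as given.

**Reward range and lower bounds.** Chen et al. (2025) avoid exponential dependence on $R$ through online exploration, whereas our data come only from $\pi_{\rm ref}$. Lower bounds in other formulations include Wu et al. (2025) for the KL-regularized objective under label LDP, Cho and Sun (2026) for private reward modeling, and Kim et al. (2026) for non-private preference learning.

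## Appendix B. Generalization Bounds for Thresholded Tests under Privacy and Corruption

By Assumption 1, $\mathcal R$ contains an element $r^\circ$ with $\Delta_{r^\circ}=\Delta^\star$. Put $\omega_0=4\gamma/c$.

**Lemma B.1.** With probability at least $1-\zeta$, both of the following hold:

- (a) $S_\omega(r^\circ)\le32d$ for all $\omega\ge\omega_0$.
- (b) $n\,\mathcal E(r)\le16S_{\omega_0}(r)+520d$ for all $r\in\mathcal R$.

On this event, the output of Step 3 satisfies $\mathcal E(\hat r)\le1032\,d/n$.

*Proof.* Fix $r\in\mathcal R$ and condition on $u_1,\dots,u_n$. Evaluate the following at $u_i$:

$$
D_i=P_{r^\circ}-P_r,\qquad \bar P_i=\frac{P_{r^\circ}+P_r}{2},\qquad V_i=\bar P_i(1-\bar P_i).
$$

Set $\psi_i=D_i^2/V_i$ and $X_i=D_i(z_i-\bar P_i)/V_i$. Since $|D_i|\le2\min\{\bar P_i,1-\bar P_i\}\le4V_i$, we have $|X_i|\le2$ and $\psi_i\le4$.

*Moments.* Let $Q_i$ be the conditional mean of $z_i$, and suppose $|D_i|>\omega_0$. By (2), $Q_i-\bar P_i$ is within $|D_i|/4$ of $D_i/2$. Hence $\mathbb EX_i\ge\psi_i/4$. Moreover,

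$$
\mathbb E(z_i-\bar P_i)^2=V_i+(Q_i-\bar P_i)(1-2\bar P_i)\le V_i+\tfrac34|D_i|\le4V_i,
$$

so $\mathbb EX_i^2\le4\psi_i$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$,

$$
\mathbb Ee^{-X_i/32}\le1-\frac{\psi_i}{128}+\frac{\psi_i}{256}\le e^{-\psi_i/256}.
$$

*Uniformity in the threshold.* List the indices with $|D_i|>\omega_0$ in decreasing order of $|D_i|$. Along this list, the partial products of $\exp((\psi_i/8-X_i)/32)$ form a nonnegative supermartingale. Every set $\{i:|D_i|>\omega\}$ with $\omega\ge\omega_0$ is an initial segment of the list. By Ville's maximal inequality, with probability at least $1-e^{-d}$,

$$
T_\omega(r,r^\circ)\ge\frac18\sum_{i:|D_i|>\omega}\psi_i-32d\qquad\text{for all }\omega\ge\omega_0. \tag{6}
$$

*From the sample to the population.* Now remove the conditioning. The variables $Y_i=\frac14\psi_i\mathbf 1\{|D_i|>\omega_0\}$ are i.i.d. in $[0,1]$ with mean $\mathcal E(r)/4$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E\exp(n\mathbb EY_1/2-\sum_iY_i)\le1$. By Markov's inequality, with probability at least $1-e^{-d}$,

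$$
n\,\mathcal E(r)\le2\sum_{i:|D_i|>\omega_0}\psi_i+8d. \tag{7}
$$

*Conclusion.* A union bound gives (6) and (7) for all $r$, with failure probability at most $2Ne^{-d}=\zeta$. Claim (a) follows from (6) and the identity $T_\omega(r^\circ,r)=-T_\omega(r,r^\circ)$. Claim (b) follows from (7), from (6) at $\omega_0$, and from $T_{\omega_0}(r,r^\circ)\le S_{\omega_0}(r)$.

Finally, (a) gives $\omega(\hat r)\le\omega(r^\circ)\le\omega_0$. Thus $S_{\omega_0}(\hat r)\le32d$, and (b) gives the last claim. ∎

## Appendix C. Additional Details on Section 3

### C.1 A meta theorem

Write $\hat\Delta=\Delta_{\hat r}$. The two kinds of error are

$$
G(\tau)=\mathbb E_\mu\big[(\Delta^\star-\hat\Delta)^2\,\mathbf 1\{|\Delta^\star-\hat\Delta|>\tau\}\big],
$$

$$
F(\tau)=\mathbb E_\mu\big[\min\{\Delta^\star,4\tau\}^2\,\mathbf 1\{\hat\Delta\le0,\ \Delta^\star>20\gamma\}\big].
$$

**Theorem C.1.** Let $\hat r\in\mathcal R$ be arbitrary and let $\mathcal C^{\pi^\star}\le C$.

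(a) For every $\tau\ge0$, Option P satisfies $\mathsf{SG}\le2\beta C+2\tau+2G(\tau)/\beta$.

(b) Option F with parameters $K,\tau$ satisfies

$$
\mathsf{SG}\le\frac{18\tau C}{K}+\frac{5K\,G(\tau)}{\tau}+\min\Big\{4\tau,\ 20\gamma+6\sqrt{KC\,F(\tau)}\Big\}.
$$

*Proof.* Fix a prompt $x$ and drop it from the notation. Expectations are over independent $a,a'\sim\pi_{\rm ref}$. Let $G_x,F_x$ be the versions of $G(\tau),F(\tau)$ conditional on $x$. Put

$$
v=\pi^\star/\pi_{\rm ref},\qquad w=\hat\pi/\pi_{\rm ref},\qquad C_x=\mathbb Ev^2 .
$$

The gap at $x$ is $\mathbb E[(v-w)r^\star]$, and $C_x$ averages to $\mathcal C^{\pi^\star}$ over $x\sim\rho$.

Let $\eta$ be $r^\star-\hat r$ minus one of its medians under $\pi_{\rm ref}$, and let $g_1=(|\eta|-\tau)_+$. For each $a$, with probability at least $1/2$ over $a'$ we have $|\eta(a)-\eta(a')|\ge|\eta(a)|$. Since $\eta(a)-\eta(a')=\Delta^\star-\hat\Delta$, it follows that

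$$
\mathbb Eg_1^2\le2G_x. \tag{8}
$$

**Part (a).** Here $\hat r=\beta f'(w)$ for the convex function $f(w)=w^2/2+w\log w-w$. We use $v\log v\le v^2$, $\mathbb E[w\log w]\ge0$ and $\mathbb Ev=\mathbb Ew=1$ to get

$$
\mathbb E[(v-w)\hat r]\le\beta\,\mathbb E[f(v)-f(w)]\le\tfrac32\beta C_x-\tfrac12\beta\,\mathbb Ew^2 .
$$

By the AM–GM inequality,

$$
\mathbb E[(v-w)\eta]\le2\tau+\mathbb E[(v+w)g_1]\le2\tau+\tfrac12\beta(C_x+\mathbb Ew^2)+\mathbb Eg_1^2/\beta .
$$

The two left sides add up to the gap at $x$. Apply (8) and average over $x$.

**Part (b).** Let $h=\hat r-\lambda_x$. To handle ties, attach to each response an independent uniform variable $U\in[0,1]$, on which $v$, $h$ and $\eta$ do not depend. Set

$$
\Omega=\{h>0\}\cup\{h=0,\ U\le\vartheta_x\},\qquad w=K(1+h/\tau)\mathbf 1_\Omega .
$$

Averaging this $w$ over $U$ recovers (3), so the gap is unchanged. Since $w\ge K$ on $\Omega$, we have $\mathbb P(\Omega)\le1/K$.

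*Step 1: coupling.* Let $\tilde v=(v-w)_+$, $\tilde w=(w-v)_+$ and $m=\mathbb E\tilde v=\mathbb E\tilde w\le1$. If $m=0$, the gap at $x$ vanishes. Otherwise it equals

$$
\frac1m\,\mathbb E\big[\tilde v(a)\tilde w(a')\Delta^\star(a,a')\big].
$$

Only $a'\in\Omega$ contribute, and these have $h(a')\ge0$. Define $g_2=(|\eta|-2\tau)_+$ and

$$
\Phi(a,a')=h(a)_++g_2(a)+\big(g_2(a')-h(a')/2\big)_+\ \ge0 .
$$

From $\Delta^\star=h(a)-h(a')+\eta(a)-\eta(a')$ we get $\Delta^\star\le\Phi+4\tau-h(a')/2$. Hence, for $a'\in\Omega$,

$$
\Delta^\star\le\Phi+\min\{(\Delta^\star)_+,4\tau\}\,\mathbf 1\{h(a')\le8\tau\}. \tag{9}
$$

*Step 2: the contribution of $\Phi$.* This contribution is $\mathbb E[\tilde vh_+]+\mathbb E[\tilde vg_2]+\mathbb E[\tilde w(g_2-h/2)_+]$. We bound the three terms in turn.

- Where $\tilde vh_+>0$, we have $v>w\ge Kh/\tau$. So $\mathbb E[\tilde vh_+]\le\tau C_x/K$.
- By AM–GM, $\mathbb E[\tilde vg_2]\le\tau C_x/K+K\,\mathbb Eg_2^2/(4\tau)$.
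- On $\Omega\cap\{g_2>h/2\}$, we have $w\le K(1+2g_2/\tau)$. So the third term is at most $K\,\mathbb Eg_2+2K\,\mathbb Eg_2^2/\tau$.

Since $g_2=(g_1-\tau)_+$, we have both $g_2\le g_1$ and $g_2\le g_1^2/(4\tau)$. Together with (8), this bounds the total by

$$
\frac{2\tau C_x}K+\frac{5K}{2\tau}\,\mathbb Eg_1^2\le\frac{2\tau C_x}K+\frac{5KG_x}\tau .
$$

*Step 3: the remaining term.* Let $W_x$ be the contribution of the last term of (9), with $W_x=0$ if $m=0$. Clearly $W_x\le4\tau$. We claim that also

$$
W_x\le16\tau C_x/K+20\gamma+6\sqrt{KC_xF_x}. \tag{10}
$$

If $C_x>K/4$, this follows from $W_x\le4\tau$. Otherwise, Cauchy–Schwarz gives

$$
m\ge\mathbb E[v\mathbf 1_{\Omega^c}]\ge1-\sqrt{C_x/K}\ge\tfrac12 .
$$

Split the pairs $(a,a')$ into three groups.

- Suppose $a\in\Omega$. Then $\tilde v(a)>0$ forces $v(a)>K$. These pairs contribute at most $4\tau\,\mathbb E[v\mathbf 1\{v>K\}]\le4\tau C_x/K$.
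- Pairs with $a\notin\Omega$ and $\Delta^\star\le20\gamma$ contribute at most $20\gamma$.
- Suppose $a\notin\Omega$ and $\Delta^\star>20\gamma$. Then $\hat\Delta=h(a)-h(a')\le0$, so the pair is counted in $F_x$. On $\{h\le8\tau\}$ we have $w\le9K$, so $\mathbb E[\tilde w^2\mathbf 1\{h\le8\tau\}]\le9K$. By Cauchy–Schwarz and the independence of $a,a'$, these pairs contribute at most $m^{-1}\sqrt{9KC_xF_x}\le6\sqrt{KC_xF_x}$.

This proves (10). To finish, average Step 2 and both bounds on $W_x$ over $x$, using $\mathbb E_{x}\sqrt{C_xF_x}\le\sqrt{CF(\tau)}$. ∎

### C.2 Bounding the two errors

**Lemma C.2.** Let $\hat r\in\mathcal R$.

(a) If $\sinh(\tau/4)\ge4b$, then

$$
G(\tau)\le\Big(\frac{\tau}{\sinh(\tau/4)}\Big)^2\Lambda^2\,\mathcal E(\hat r)\le16\Lambda^2\,\mathcal E(\hat r),
$$

where the ratio is read as $4$ when $\tau=0$.

(b) If $\gamma\le1/20$, then $F(\tau)\le7c^2\max\{1,4\tau\}^2\,\mathcal E(\hat r)$.

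*Proof.* Fix $u$, and write $y=\Delta^\star(u)$ and $y'=\hat\Delta(u)$, both in $[-R,R]$. Put $t=|y-y'|$, $\delta=|\sigma(y)-\sigma(y')|$ and $\bar\sigma=(\sigma(y)+\sigma(y'))/2$. By the definition of $P_r$,

$$
\psi_{\hat r}=\frac{\delta^2}{(c^2-1)/4+\bar\sigma(1-\bar\sigma)} .
$$

**Part (a).** Suppose $t>\tau$. We use the identities

$$
\delta=\frac{\sinh(t/2)}{2\cosh(y/2)\cosh(y'/2)},\qquad 
\bar\sigma(1-\bar\sigma)=\frac1{8\cosh^2(y/2)}+\frac1{8\cosh^2(y'/2)}+\frac{\delta^2}4 .
$$

Both hyperbolic cosines are at most $e^{R/2}$, and $\sinh(t/2)\ge2\sinh(t/4)$. Hence $\delta\ge e^{-R}\sinh(t/4)>4\gamma$, so $u$ is counted in $\mathcal E(\hat r)$. The identities also give

$$
\frac1{\psi_{\hat r}}\le\frac{(c^2-1)e^{2R}+e^R}{\sinh^2(t/2)}+\frac14\le\frac{\Lambda^2}{\sinh^2(t/4)} .
$$

The last step uses $\sinh^2(t/4)\le e^R/4\le\Lambda^2/4$, which holds because $t\le2R$. The function $t/\sinh(t/4)$ decreases from $4$, so

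$$
t^2\le\Big(\frac{\tau}{\sinh(\tau/4)}\Big)^2\Lambda^2\psi_{\hat r}.
$$

Taking expectations proves (a).

**Part (b).** Suppose $y'\le0$ and $y>20\gamma$. Since $\sigma$ is concave on $[0,\infty)$ and $\sigma(1)-\frac12>\frac15$, we have $\delta>\min\{y,1\}/5\ge4\gamma$. So $u$ is counted in $\mathcal E(\hat r)$, and

$$
\psi_{\hat r}\ge\frac{4\delta^2}{c^2}\ge\frac{4\min\{y,1\}^2}{25c^2}.
$$

Combine this with $\min\{y,4\tau\}\le\max\{1,4\tau\}\min\{y,1\}$ and take expectations. ∎

### C.3 Proofs of Theorems 1 and 2

We work on the event of Lemma B.1, where $\mathcal E(\hat r)\lesssim d/n$.

*Proof of Theorem 1.* Take $\tau=16b$ in Theorem C.1(a) and Lemma C.2(a). This gives

$$
\mathsf{SG}\le2\beta\,\mathcal C^{\pi^\star}+32b+32\Lambda^2\mathcal E(\hat r)/\beta. \qquad ∎
$$

*Proof of Theorem 2.* Choose $\tau=4\operatorname{arsinh}(4\xi)$ and $K=C/p$, where

$$
(\xi,p)=
\begin{cases}
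\Big(b+s,\ \dfrac{s+\min\{b,qb^{1/3}\}}{b+s}\Big),& b+s/q\le1,\\[8pt]
(b+s/q,\ q),& b+s/q>1.
\end{cases} \tag{11}
$$

Then $\tau\asymp\log(1+\xi)$ and $\sinh(\tau/4)=4\xi\ge4b$. Let $q_0=(c^2C^2d/n)^{1/3}$, so that $q=\min\{1,q_0\}$. Theorem C.1(b) and Lemma C.2 give

$$
\mathsf{SG}\lesssim\tau p+\frac{\tau s^2}{p\,\xi^2}+\min\Big\{\tau,\ \gamma+\max\{1,\tau\}\sqrt{q_0^3/p}\Big\}. \tag{12}
$$

*Case $b+s/q\le1$.* Here $\xi\le1$, so $\tau\asymp\xi$. The first term of (12) is of order $p\xi=s+\min\{b,qb^{1/3}\}$. The second is of order $s^2/(p\xi)\le s$.

If $b\le s$ or $b\le qb^{1/3}$, the third term is at most $\tau\lesssim b+s\lesssim\mathsf M$. Otherwise $q<b^{2/3}\le1$, so $q=q_0$. Also $b>s$, so $p\ge qb^{-2/3}/2$. The third term is then $O(\gamma+qb^{1/3})=O(\mathsf M)$.

*Case $b+s/q>1$.* Here $\tau\ge1$ and $\xi\ge s/q$, so each of the first two terms is at most $\tau q$. The third term is at most $\tau=\tau q$ if $q=1$, and at most $\gamma+\tau q$ if $q=q_0$. Thus

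$$
\mathsf{SG}\lesssim\gamma+q\log(1+b+s/q).
$$

It remains to cap the logarithm at $R$. If $q=1$, use the trivial bound $\mathsf{SG}\le R$. If $q<1$, then $s^2=\Lambda^2q^3/(c^2C)\le e^{2R}q^2$, so the logarithm is at most $\log(3e^R)\le3R$.

*The two relaxations of $\mathsf M$.* In both cases $\mathsf M\lesssim s+b$, because $\gamma\le b$ and $q\log(1+b+s/q)\le b+s$. Also $\mathsf M\lesssim\gamma+Rq$. This is immediate in the second case, and follows from $s\le q$ and $b\le1$ in the first. ∎

### C.4 Proof of Theorem 3

Call a pair $(p_0,t)\in(0,1]\times(0,R]$ *admissible* if it satisfies both of the following:

- (i) $t\le\gamma$ or $p_0^3\min\{t,1\}^2\le q^3$.
- (ii) $e^t-1\le b$ or $p_0(e^t-1)\le s$.

We show that every admissible pair forces a gap of at least $p_0t/512$ with probability greater than $\zeta$. We then choose the pair. The testing arguments are those of Assouad and Le Cam.

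**Instances.** Let $k=\lfloor\log_2N\rfloor$ if $N\ge1/\zeta$, and $k=1$ otherwise. Put $p=p_0/32$ and $m=2p/C\le1/32$.

The prompts are $0,1,\dots,k$, with $\rho(0)=1-p$ and $\rho(j)=p/k$ for $j\ge1$. The responses are $+,-,\circ$, with reference probabilities $m,m,1-2m$. For $\theta\in\{\pm\}^k$, let $r_\theta(0,\cdot)=0$, and for $j\ge1$ let

$$
r_\theta(j,\theta_j)=R,\qquad r_\theta(j,-\theta_j)=R-t,\qquad r_\theta(j,\circ)=0 .
$$

Let $\Pi$ consist of the policies $\pi^\star_\beta$ of these $2^k\le N$ rewards.

The comparator plays $\theta_j$ at prompt $j\ge1$ and follows $\pi_{\rm ref}$ at prompt $0$. Its concentrability is $1-p+p/m\le1+C/2\le C$.

Given $\hat\pi$, let $\hat\theta_j$ be the more probable of $+$ and $-$ at prompt $j$, with ties broken arbitrarily. If $\hat\theta_j\ne\theta_j$, then $\hat\pi(\theta_j|j)\le1/2$. Therefore

$$
\mathsf{SG}\ge\frac{pt}{2k}\,\#\{j:\hat\theta_j\ne\theta_j\}. \tag{13}
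$$

**Corruption.** Consider a comparison at prompt $j\ge1$. Its clean probability takes one of two values, according to $\theta_j$. If they differ by at most $\gamma$, the adversary makes the two observed laws identical, as follows.

In either order, the two label means $f_1\ge f_2$ entering the corruption step differ by at most $\alpha$. If they are unequal, the adversary uses $B=\mathrm{Ber}(0)$ for the first and $B=\mathrm{Ber}((1-\alpha)(f_1-f_2)/\alpha)$ for the second. Both mixtures then have mean $(1-\alpha)f_1$.

On all other comparisons the adversary leaves the law unchanged. The samples are thus i.i.d., and the label law at prompt $j$ depends only on $\theta_j$.

**Information in one sample.** Let $\mathsf H^2(P,P')=1-\sum\sqrt{PP'}$. For Bernoulli laws with means $P$ and $P'$,

$$
\mathsf H^2\le\frac{(P-P')^2}{2P'(1-P')}\quad\text{in general},\qquad \mathsf H^2\le(P-P')^2\quad\text{if }P+P'=1 .
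$$

Changing $\theta_j$ affects two kinds of comparison at prompt $j$.

- *Comparisons of $+$ with $-$* have conditional probability $2m^2$. The two clean probabilities sum to one and differ by $\tanh(t/2)\le\min\{t,1\}$. Hence $\mathsf H^2\le\min\{t,1\}^2/c^2$, and $\mathsf H^2=0$ if $t\le\gamma$.

- *Comparisons of $\pm$ with $\circ$* have conditional probability at most $4m$. The clean probabilities differ by $\sigma(R)-\sigma(R-t)\le e^{-R}(e^t-1)$. The privatized means satisfy $c^2P'(1-P')\ge(c^2-1+e^{-R})/4=\Lambda^2e^{-2R}/4$. Hence $\mathsf H^2\le2(e^t-1)^2/\Lambda^2$, and $\mathsf H^2=0$ if $e^t-1\le b$.

By admissibility, the one-sample laws of two instances that differ in one coordinate satisfy

$$
\begin{aligned}
\mathsf H^2&\le\frac1k\left[\frac{8p^3\min\{t,1\}^2}{c^2C^2}\mathbf 1\{t>\gamma\}+\frac{16p^2(e^t-1)^2}{C\Lambda^2}\mathbf 1\{e^t-1>b\}\right]\\
&\le\Big(\frac8{32^3}+\frac{16}{32^2}\Big)\frac d{kn}\le\frac d{60kn}.
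\end{aligned} \tag{14}
$$

Also $\mathsf H^2\le p\le1/32$, since the two laws agree at prompt $0$.

**Testing.** For the $n$-fold products we use two standard inequalities (Tsybakov, 2009, Section 2.4):

$$
\mathrm{TV}\le\sqrt{2n\mathsf H^2},\qquad 1-\mathrm{TV}\ge\tfrac12(1-\mathsf H^2)^{2n}.
$$

Draw $\theta$ uniformly. Each coordinate is then misestimated with probability at least $(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the largest distance between neighboring instances.

- Suppose $N\ge1/\zeta$. Then $d\le\log(2N^2)\le5k$, and (14) gives $\mathrm{TV}\le1/2$. The expected number of errors is at least $k/4$. Since there are at most $k$ errors, at least $k/8$ occur with probability at least $1/7>\zeta$.

- Suppose $N<1/\zeta$. Then $k=1$ and $d\le3\log(1/\zeta)$. The error probability is at least $\frac14e^{-4n\mathsf H^2}\ge\frac14\zeta^{1/5}$, which exceeds $\zeta$ because $\zeta\le1/8$.

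In either case, (13) shows that for some $\theta$, $\mathsf{SG}\ge pt/16=p_0t/512$ with probability greater than $\zeta$.

**Choice of the pair.** Each of the following pairs satisfies (i) and (ii).

1. If $\gamma>0$, take $(1,\gamma)$. Condition (ii) holds because $e^\gamma-1\le2\gamma\le b$. Here $p_0t=\gamma$.

2. Take $\big(q,\ \min\{R,\log(1+\max\{b,s/q\})\}\big)$. Here $p_0t\ge\frac q2\min\{R,\log(1+b+s/q)\}$. If $b+s/q\le1$, then also $p_0t\ge q\log(1+s/q)\ge s/2$.

3. If $0<b\le1$, take $\big(\min\{1,qb^{-2/3}\},\ \log(1+b)\big)$. Condition (i) holds because $t\le b$. Here $p_0t\ge\frac12\min\{b,qb^{1/3}\}$.

So for every nonzero summand in (5), some admissible pair has $p_0t$ at least half of that summand. There are at most three summands, so some admissible pair has $p_0t\ge\mathsf M/6$. This pair forces a gap of at least $\mathsf M/3072$. ∎

### C.5 Proof of Theorem 4

The set $\mathcal R$ does not depend on the data. Each sample contributes a number in $[-2,2]$ to $T_{4\alpha}(r,r')$, so replacing one sample changes $S_{4\alpha}(r)$ by at most $4$.

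For a score of sensitivity $4$, sampling with probability proportional to $\exp(-\epsilon S/8)$ is $\epsilon$-DP. With probability at least $1-\zeta$, the sampled score is within $(8/\epsilon)\log(N/\zeta)$ of the minimum (McSherry and Talwar, 2007). Step 4 is post-processing, which proves the privacy claim.

Inequality (2) holds with $c=1$ and $\gamma=\alpha$, so Lemma B.1 applies with $\omega_0=4\alpha$. With probability at least $1-2\zeta$, part (a) of that lemma gives $S_{4\alpha}(\hat r)\le32d+8d/\epsilon$, and part (b) then gives $\mathcal E(\hat r)\lesssim d/n_\epsilon$. The proofs in Section C.3 use the data only through this bound, so they apply with $n_\epsilon$ in place of $n$. ∎
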